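\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\id}{\mathrm{id}_D}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\renewcommand{\d}{\mathrm{d}}
\renewcommand{\leq}{\leqslant}
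\renewcommand{\geq}{\geqslant}
\renewcommand{\bar}{\overline}
\renewcommand{\tilde}{\widetilde}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\newcommand{\step}[1]{\smallskip\noindent\emph{Step #1.}}

\begin{document}

\title[Optimizers for nonconvex vector spin glasses]{Uniqueness and Invariance of Optimizers for Nonconvex Vector Spin Glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The limit free energy of a mean-field vector spin glass with self-overlap correction was recently expressed in \cite{BCHIM} as a minimum, over the law $\nu$ of a single spin, of an entropy plus a Hopf formula over matrix-valued paths.

We prove that, for every compactly supported $\nu$ and with no convexity assumption on the covariance function $\xi$, exactly one critical point achieves the Hopf formula. It is H\"older continuous in the temperature parameter and in the external path. If $\xi$ and $\nu$ are invariant under a compact group of orthogonal matrices and there is no external path, then this critical point is invariant.

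We then determine when the minimization over $\nu$ preserves permutation invariance. For a permutation-invariant $\xi$, this happens for all invariant reference measures and all temperatures if and only if averaging a positive semi-definite matrix over permutations never increases $\xi$. This condition is strictly weaker than convexity, and it fails for the bipartite model.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Preamble}

Fix an integer $D\geq1$. We call \emph{covariance function} a map $\xi:\R^{D\times D}\to\R$ with $\xi(0)=0$, given by a power series that converges absolutely everywhere, such that for each $N$ there is a centered Gaussian process $(H_N(\sigma))_{\sigma\in\R^{D\times N}}$ with
\begin{equation*}
\E[H_N(\sigma)H_N(\tau)]=N\xi\left(\frac{\sigma\tau^*}{N}\right).
\end{equation*}
Given a compactly supported probability measure $P_1$ on $\R^D$ and $t\geq0$, the free energy with self-overlap correction is
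\begin{equation}\label{e.fe}
\bar F_N(t)=-\frac1N\E\log\int\exp\left(\sqrt{2t}H_N(\sigma)-Nt\xi\left(\frac{\sigma\sigma^*}{N}\right)\right)\d P_1^{\otimes N}(\sigma).
\end{equation}
Dividing the spins by $L$ and replacing $\xi$ by $\xi(L^2\,\cdot)$ does not change \eqref{e.fe}. We may thus assume that $P_1$ belongs to the set $\mathcal P(\B)$ of probability measures on the closed unit ball $\B$.

The limit of \eqref{e.fe} is described by optimization problems over paths. Let $S^D$ be the space of symmetric matrices, with the Frobenius product $a\cdot b$ and the order induced by the positive semi-definite cone $S^D_+$. We set
\begin{equation*}
\Q=\{q:[0,1)\to S^D_+\mid q\text{ is bounded, right-continuous and nondecreasing}\},
\end{equation*}
and $\Q_R=\{q\in\Q\mid |q|_{L^\infty}\leq R\}$. We write $\la p,q\ra=\int_0^1p\cdot q$ and $\int\xi(p)=\int_0^1\xi(p(u))\,\d u$. When $\xi$ is convex on $S^D_+$ and $t>0$, the Parisi formula \cite{Parisi,Guerra,Talagrand,Panchenko}, in the form of \cite[Corollary~8.2]{CM}, reads
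\begin{equation}\label{e.parisi}
\lim_{N\to+\infty}\bar F_N(t)=\sup_{q\in\Q}\left\{\psi(q)-t\int\xi^*\left(\frac qt\right)\right\}.
\end{equation}
Here $\psi$ is the cascade transform of $P_1$, and $\xi^*(b)=\sup_{a\in S^D_+}\{a\cdot b-\xi(a)\}$.

Issa \cite[Theorems~1.2 and~1.3]{Issa} proved that if $\xi$ is convex and the model is invariant under permutations of the $D$ coordinates, then \eqref{e.parisi} can be restricted to permutation-invariant paths. If moreover $\xi$ is a function of the diagonal entries alone, then the problem reduces to scalar paths, among which the maximizer is unique. Our aim is to find out what remains of these statements without convexity.

The formula \eqref{e.parisi} is false in that generality. Its replacement is due to Boursier, Chen, Ho, Issa and Mourrat. It involves an enriched free energy $\bar F_N(t,r)$, where $r\in\Q$ and $\bar F_N(t,0)=\bar F_N(t)$, and a variant $\psi^\nu$ of $\psi$ in which the spin is forced to have law $\nu$. Both are defined in Section~\ref{s.enriched}. Set
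\begin{gather}
\J^\nu_{t,r}(p,q)=\psi^\nu(q)+\la p,r-q\ra+t\int\xi(p),\notag\\
f^\nu(t,r)=\sup_{p\in\Q}\inf_{q\in\Q}\J^\nu_{t,r}(p,q),\label{e.hopf}
\end{gather}
and let $\Ent$ denote the relative entropy. The following is \cite[Theorem~1.1]{BCHIM}.

\begin{theorem}[\cite{BCHIM}]\label{t.hopf}
For every $\nu\in\mathcal P(\B)$, the function $\psi^\nu$ is convex on $\Q$. For every covariance function $\xi$, every $t\geq0$ and every $r\in\Q$,
\begin{equation*}
\lim_{N\to+\infty}\bar F_N(t,r)=\min_{\nu\in\mathcal P(\B)}\left\{\Ent(\nu|P_1)+f^\nu(t,r)\right\}.
\end{equation*}
\end{theorem}

The Hopf formula \eqref{e.hopf} is itself the limit free energy of the configurations with a prescribed empirical measure converging to $\nu$ \cite[Theorem~2.4]{BCHIM}. We abbreviate
\begin{equation*}
\F_t(\nu)=\Ent(\nu|P_1)+f^\nu(t,0).
\end{equation*}

\subsection{Main results}

The function $\psi^\nu$ has a gradient $\nabla\psi^\nu:\Q\to\Q$, see Proposition~\ref{p.general}. A pair $(p,q)\in\Q^2$ is a \emph{critical point} of $\J^\nu_{t,r}$ when
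\begin{equation}\label{e.critical}
p=\nabla\psi^\nu(q)\qquad\text{and}\qquad q=r+t\nabla\xi(p).
\end{equation}
There can be many critical points, even for the Sherrington--Kirkpatrick model. By convexity of $\psi^\nu$, each of them satisfies $\J^\nu_{t,r}(p,q)\leq f^\nu(t,r)$. We call \emph{optimizer} a critical point for which equality holds. Our first result needs neither convexity nor symmetry.

\begin{theorem}\label{t.unique}
Let $\xi$ be any covariance function. For every $\nu\in\mathcal P(\B)$, $t\geq0$ and $r\in\Q$, the functional $\J^\nu_{t,r}$ has exactly one optimizer $(p^\nu(t,r),q^\nu(t,r))$. In addition, the following holds.
\begin{enumerate}
\item For every $R>0$ there is $C$, depending only on $D$, $\xi$ and $R$, such that for $t_0,t_1\in[0,R]$ and $r_0,r_1\in\Q_R$,
\begin{equation}\label{e.holder}
|p^\nu(t_1,r_1)-p^\nu(t_0,r_0)|_{L^2}\leq C\left(|t_1-t_0|+|r_1-r_0|_{L^1}\right)^{1/12}.
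\end{equation}
\item If $p$ achieves the supremum in \eqref{e.hopf}, then $\nabla\psi^\nu(r+t\nabla\xi(p))=p^\nu(t,r)$. If moreover $\nu$ is not supported in an affine hyperplane, then $r+t\nabla\xi(p)=q^\nu(t,r)$.
\end{enumerate}
\end{theorem}

The restriction to critical points cannot be dropped. When $\xi=0$ and $r=0$, both $0$ and $\nabla\psi^\nu(0)$ achieve the supremum in \eqref{e.hopf}, and they differ if $\nu$ is not centered.

We turn to symmetries. Let $G$ be a closed subgroup of $O(D)$, with Haar probability measure $\d g$. It acts on spins by $\sigma\mapsto g\sigma$ and on matrices by $a\mapsto gag^*$, and the word \emph{invariant} refers to these actions. We denote by $\Q^G$ the set of paths in $\Q$ with invariant values, and we set
\begin{equation*}
a^G=\int_Ggag^*\,\d g,\qquad\xi_G(a)=\xi(a^G).
\end{equation*}
The map $\xi_G$ is a covariance function (see Section~\ref{s.invariant}), and $\bar F_N^G(t)$ stands for \eqref{e.fe} with $\xi_G$ in place of $\xi$. The next theorem says that the symmetry can only be broken by the law of a single spin.

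\begin{theorem}\label{t.invariant}
Let $\xi$ be an invariant covariance function and $t\geq0$. If $\nu\in\mathcal P(\B)$ is invariant, then $p^\nu(t,0)$ and $q^\nu(t,0)$ belong to $\Q^G$, and
\begin{equation}\label{e.reduced}
f^\nu(t,0)=\sup_{p\in\Q^G}\inf_{q\in\Q^G}\J^\nu_{t,0}(p,q).
\end{equation}
If $P_1$ is invariant, then
\begin{equation}\label{e.balanced}
\min_{\nu\text{ invariant}}\F_t(\nu)=\lim_{N\to+\infty}\bar F^G_N(t).
\end{equation}
\end{theorem}

It remains to decide whether the minimizers of $\F_t$ are invariant. The relevant condition is
\begin{equation}\label{e.M}\tag{M}
\xi(a^G)\leq\xi(a)\qquad\text{for every }a\in S^D_+.
\end{equation}

\begin{theorem}\label{t.sufficient}
Assume that $\xi$ and $P_1$ are invariant and that \eqref{e.M} holds. Let $t>0$.
\begin{enumerate}
\item Every minimizer of $\F_t$ is invariant, and $\lim_N\bar F_N(t)=\lim_N\bar F_N^G(t)$.
\item Assume further that $\xi$ is convex on the invariant matrices of $S^D_+$. Then $\F_t$ has a unique minimizer $\nu$, the Parisi formula \eqref{e.parisi} holds, and its supremum is achieved in $\Q^G$. If the support of $P_1$ spans $\R^D$, then $q^\nu(t,0)$ is the only maximizer of \eqref{e.parisi} in all of $\Q$.
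\end{enumerate}
\end{theorem}

Every convex invariant $\xi$ satisfies both assumptions on $\xi$. Let $G$ be the group $\mathscr S_D$ of permutation matrices. If $\xi$ is a function of the diagonal entries, then the convexity required in (2) is automatic, because $\lambda\mapsto\xi(\lambda\,\id)$ has nonnegative Taylor coefficients. For instance, Theorem~\ref{t.sufficient} applies to
\begin{equation*}
\xi(a)=\Big(\sum_{d=1}^Da_{dd}\Big)\Big(\sum_{d=1}^Da_{dd}^3\Big).
\end{equation*}
This function is not convex for $D\geq2$: at $\mathrm{diag}(1,0,\dots,0)$, its Hessian in $(a_{11},a_{22})$ has determinant $-9$. For permutations, \eqref{e.M} cannot be weakened.

\begin{theorem}\label{t.necessary}
Let $D\geq2$ and $G=\mathscr S_D$. Let $\xi$ be an invariant covariance function for which \eqref{e.M} fails. There is a finitely supported invariant probability measure $P_1$ on $\R^D$ such that, for all large $t$,
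\begin{equation*}
\lim_{N\to+\infty}\bar F_N(t)<\lim_{N\to+\infty}\bar F^G_N(t).
\end{equation*}
For these values of $t$, no minimizer of $\F_t$ is invariant.
\end{theorem}

For nonconvex functions of the diagonal entries, \cite[Theorem~1.4]{Issa} bounds the free energy from above by a scalar Parisi formula, and \cite[Theorem~1.5]{Issa} gives equality under a hypothesis excluding first order phase transitions. Remark~\ref{r.bipartite} exhibits a bipartite model for which that bound is strict.

\subsection{Motivations}

For scalar spins, Auffinger and Chen \cite{AC} proved uniqueness by showing that the Parisi functional is strictly concave (in our sign convention) in the law of $q(U)$, with $U$ uniform on $[0,1)$. Chen, Issa and Mourrat extended this approach to convex multi-species models \cite{CIM1}. In the work closest to Theorem~\ref{t.unique}, they also obtained uniqueness in the Hopf formula for nonconvex multi-species models with spherical or centered Ising spins \cite[Theorem~2.7]{CIM3}. In these models the cascade transform is a sum of functions of one scalar path. No such decomposition exists for matrix-valued paths. There, uniqueness was obtained along a fixed curve of matrices in \cite{ChenPDE}, and for strictly convex $\xi$ and strictly increasing $r$ in \cite{CI}. Spherical models are outside our setting.

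Reductions by symmetry were found for the Potts model in \cite{BS1,ChenPotts}. For balanced nonconvex multi-species models, the bound of \cite{Issa} was extended in \cite{BS2}, and a reduction to one species was proved for centered Ising spins in \cite{CIM2} and for spherical spins in \cite{CM2}.

Our proof of Theorem~\ref{t.unique} does not recast \eqref{e.hopf} as a concave problem. Suppose that a critical point is smooth, and differentiate \eqref{e.critical} in $u$. This gives
\begin{equation*}
p'=\Lambda q'\qquad\text{and}\qquad q'=r'+t\nabla^2\xi(p)p',
\end{equation*}
where $\Lambda$ is the replicon part of the Hessian of $\psi^\nu$. In physics, this computation is the usual explanation of the marginal stability of Parisi's solution; see \cite{AT,DK} for the stability analysis. Both $\Lambda$ and $\nabla^2\xi(p)$ preserve $S^D_+$, whether or not $\xi$ is convex. If $r'>0$, a Perron--Frobenius argument therefore shows that every smooth critical point is nondegenerate.

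To make all critical points smooth, we insert a convolution in $u$ into \eqref{e.critical}, with pinned values outside $[0,1]$. This device is borrowed from spatial coupling in coding theory \cite{YJNP,EMRU}. For finitely supported $\nu$ and $r'>0$, the smoothed equation has a single solution. The main work is to prove \eqref{e.holder} for it, uniformly in the smoothing. In the limit we get a continuous family of optimizers, and we show that this leaves no room for any other.

\subsection{Organization of the paper}

Section~\ref{s.enriched} contains definitions and elementary facts. In Section~\ref{s.hessian} we compute the Hessian of $\psi^\nu$. Section~\ref{s.smoothed} studies the smoothed equation, and Theorem~\ref{t.unique} is proved in Section~\ref{s.unique}. The results on invariant models are proved in Section~\ref{s.invariant}. The letter $C$ denotes positive constants that depend only on $D$, $\xi$ and the bound $R$. They never depend on $\nu$ or on the smoothing.

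\section{The enriched free energy}\label{s.enriched}

Let $\mathfrak R$ be the Poisson--Dirichlet cascade whose overlap $\alpha\wedge\alpha'$ is uniform on $[0,1]$. For $q\in\Q$, let $w^q$ be the centered $\R^D$-valued Gaussian process with covariance $q(\alpha\wedge\alpha')$, see \cite[Section~4]{CM}, and let $q(1)=\lim_{u\uparrow1}q(u)$. To define $\bar F_N(t,r)$, add
\begin{equation*}
\sum_{i=1}^N\left(\sqrt2\,w_i^r(\alpha)\cdot\sigma_i-\sigma_i\cdot r(1)\sigma_i\right)
\end{equation*}
to the exponent in \eqref{e.fe} and integrate also against $\d\mathfrak R(\alpha)$. Here the $\sigma_i$ are the columns of $\sigma$, and the $w_i^r$ are independent copies of $w^r$.

For a nonzero finite measure $\mu$ on $\B$ and $\nu\in\mathcal P(\B)$, we set
\begin{align}
\psi(q;\mu)&=-\E\log\iint\exp\left(\sqrt2\,w^q(\alpha)\cdot\sigma-\sigma\cdot q(1)\sigma\right)\d\mu(\sigma)\,\d\mathfrak R(\alpha),\label{e.psi}\\
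\psi^\nu(q)&=\sup_h\left\{\psi(q;e^h\nu)+\int h\,\d\nu\right\},\label{e.psinu}
\end{align}
where $h$ ranges over bounded measurable functions. We have $\psi=\psi(\cdot\,;P_1)=\bar F_N(0,\cdot)$. By \cite[Proposition~5.1]{CM}, $\psi(\cdot\,;\mu)$ is $1$-Lipschitz in $L^1$, and hence so is $\psi^\nu$. Also $\psi^\nu(0)=0$.

Let $\gamma(q;\mu)$ be the law of $\sigma$ under the averaged Gibbs measure associated with \eqref{e.psi}. It is equivalent to $\mu$. For bounded $k$, the function $s\mapsto\psi(q;e^{sk}\mu)$ has derivative $-\int k\,\d\gamma(q;\mu)$ at $0$, and its second derivative is minus an averaged variance of $k$. Thus
\begin{equation}\label{e.tilt}
\psi(q;e^k\mu)\geq\psi(q;\mu)-\int k\,\d\gamma(q;\mu)-\frac12|k|_\infty^2.
\end{equation}
Next, apply Theorem~\ref{t.hopf} at $t=0$ with a reference measure proportional to $e^h\mu$, and use $f^\nu(0,q)\leq\psi^\nu(q)$. For $\mu,\nu\in\mathcal P(\B)$ and bounded $h$, this gives
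\begin{equation}\label{e.entropy}
\psi(q;e^h\mu)+\int h\,\d\nu\leq\Ent(\nu|\mu)+\psi^\nu(q).
\end{equation}

By \cite[Lemma~2.1]{BCHIM}, every covariance function satisfies $\nabla\xi(S^D)\subseteq S^D$ and
\begin{equation}\label{e.positive}
\nabla^j\xi(a)[b_1,\dots,b_j]\geq0\qquad\text{for }j\geq1\text{ and }a,b_1,\dots,b_j\in S^D_+.
\end{equation}
In particular $\nabla\xi(p)\in\Q$ for $p\in\Q$. For $a\in S^D_+$, the Hessian $\nabla^2\xi(a)$, seen as a self-adjoint map on $S^D$, preserves $S^D_+$.

We write $p\preceq\tilde p$ when $\la\tilde p-p,q\ra\geq0$ for all $q\in\Q$. This is equivalent to $\int_u^1(\tilde p-p)\geq0$ for all $u$. By Helly's theorem, the sets $\Q_R$ and $\K=\{p\in\Q\mid p\leq\id\}$ are compact in $L^2$.

\begin{lemma}\label{l.order}
Let $p,\tilde p\in\Q$ with $p\preceq\tilde p$. Then $\int\xi(p)\leq\int\xi(\tilde p)$ and $\nabla\xi(p)\preceq\nabla\xi(\tilde p)$. If $\int\xi(p)=\int\xi(\tilde p)$, then
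\begin{equation*}
\la\tilde p,\nabla\xi(\tilde p)-\nabla\xi(p)\ra=0\qquad\text{and}\qquad\la\tilde p-p,\nabla\xi(p)\ra=0.
\end{equation*}
\end{lemma}

\begin{proof}
Let $\xi_j=\nabla^j\xi(0)/j!$. By \eqref{e.positive}, $\xi_j[q_1,\dots,q_{j-1},\cdot\,]$ is a path in $\Q$ whenever $q_1,\dots,q_{j-1}\in\Q$. With exponents denoting repeated arguments, we have for $q\in\Q$
\begin{align*}
\int\xi(\tilde p)-\int\xi(p)&=\sum_{j\geq1}\sum_{i=0}^{j-1}a_{j,i},\qquad a_{j,i}=\int\xi_j[\tilde p^{\,i},p^{j-1-i},\tilde p-p],\\
\la q,\nabla\xi(\tilde p)-\nabla\xi(p)\ra&=\sum_{j\geq2}j\sum_{i=0}^{j-2}\int\xi_j[q,\tilde p^{\,i},p^{j-2-i},\tilde p-p].
\end{align*}
Every term is nonnegative. In the equality case all the $a_{j,i}$ vanish. The two quantities in the statement are $\sum_jj\sum_{i\geq1}a_{j,i}$ and $\sum_jja_{j,0}$.
\end{proof}

\section{The Hessian of the constrained cascade transform}\label{s.hessian}

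Let $\bar m$ and $\Sigma$ be the mean and the covariance matrix of $\nu$, so that $\Sigma+\bar m\,\bar m^*\leq\id$. For $\delta\in L^2=L^2([0,1];S^D)$ we set
\begin{equation*}
|\delta|_\nu=|\Sigma^{1/2}\delta\Sigma^{1/2}|_{L^2}\leq|\delta|_{L^2}.
\end{equation*}
Primes denote derivatives in $u$. We first work on the open convex set
\begin{equation*}
\U=\{q\in C^1([0,1];S^D)\mid q(0)\text{ and all the }q'(u)\text{ are positive definite}\}.
\end{equation*}
Each path of $\Q_R$ is an $L^2$ limit of paths of $\U\cap\Q_{R+1}$. In Sections~\ref{ss.pde} and~\ref{ss.estimates}, the measure $\nu$ has finite support.

\subsection{Two derivatives of the Parisi PDE}\label{ss.pde}

For $q\in\U$ and $h:\operatorname{supp}\nu\to\R$, let $\Phi$ solve
\begin{equation}\label{e.pde}
\begin{cases}
\partial_u\Phi+q'\cdot\left(\nabla^2\Phi+u\nabla\Phi\nabla\Phi^*\right)=0\quad\text{on }[0,1]\times\R^D,\\
\Phi(1,x)=\log\int e^{x\cdot\sigma-\sigma\cdot q(1)\sigma+h(\sigma)}\,\d\nu(\sigma).
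\end{cases}
\end{equation}
Write $m=\nabla\Phi$ and $H=\nabla^2\Phi$. We use the following standard facts, for which we refer to \cite[Section~2]{ChenPDE}. All $x$-derivatives of $\Phi$ of positive order are bounded, $|m|\leq1$, and
\begin{equation}\label{e.rep}
\psi(q;e^h\nu)=-\E\,\Phi(0,X_0),\qquad X_0\sim\mathcal N(0,2q(0)).
\end{equation}
These facts hold with any nonzero finite measure on $\B$ in place of $e^h\nu$. Given a Brownian motion $W$ independent of $X_0$, let
\begin{equation*}
\d X_u=2u\,q'(u)m(u,X_u)\,\d u+\sqrt{2q'(u)}\,\d W_u.
\end{equation*}
We write $m_u=m(u,X_u)$ and $H_u=H(u,X_u)$, and we define
\begin{equation*}
p(u)=\E[m_um_u^*],\qquad\chi(u)=\E H_u,\qquad(\Lambda\delta)(u)=2\E[H_u\delta(u)H_u].
\end{equation*}
Let $\pi_x$ be the probability measure proportional to $e^{x\cdot\sigma-\sigma\cdot q(1)\sigma+h(\sigma)}\d\nu(\sigma)$. Variances and covariances under $\pi_x$ are written $\Var_x$ and $\Cov_x$.

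These objects depend smoothly on $(q,h)$. Indeed, the difference $v$ of two solutions of \eqref{e.pde} solves a linear equation
\begin{equation}\label{e.linear}
\partial_uv+q'\cdot\nabla^2v+b\cdot\nabla v=F,
\end{equation}
where $b$, $F$ and $v(1,\cdot)$ are bounded with all their $x$-derivatives. The maximum principle, applied to $v$ and its derivatives, bounds the $C^j$ norms of $v(u,\cdot)$ in terms of those of $F$ and $v(1,\cdot)$. Applying this to successive Taylor remainders shows that $\Phi$ and its $x$-derivatives are smooth functions of $(q,h)$, uniformly in $(u,x)$. The same argument applies to the backward Kolmogorov equation of $X$, so $(q,h)\mapsto p\in C([0,1];S^D)$ is smooth as well.

\begin{proposition}\label{p.variation}
Let $\delta\in C^1([0,1];S^D)$ and $k:\operatorname{supp}\nu\to\R$. The first two derivatives of $\lambda\mapsto\psi(q+\lambda\delta;e^{h+\lambda k}\nu)$ at $0$ are
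\begin{equation*}
\la p,\delta\ra-\E\,\pi_{X_1}(k)\qquad\text{and}\qquad\la\delta,\Lambda\delta\ra-\mathscr N(\delta,k),
\end{equation*}
where, with $Y_u=-2\int_0^u\delta(s)m_s\,\d s$, the quadratic form $\mathscr N$ satisfies
\begin{equation}\label{e.N}
\mathscr N(\delta,k)\geq\E\Var_{X_1}\left(k(\sigma)+Y_1\cdot\sigma\right).
\end{equation}
\end{proposition}

\begin{proof}
We replace $(q,h)$ by $(q+\lambda\delta,h+\lambda k)$, so that all functions depend on $(\lambda,u,x)$. For a symmetric matrix $a$, set $\cA_a=a\cdot\nabla^2+2u(am)\cdot\nabla$, and let
\begin{equation*}
\sL=\partial_u+\cA_{q'},\qquad\sD=\partial_\lambda+\cA_\delta.
\end{equation*}
The drift of $F(u,X_u)$ is $\sL F$, and $\frac{\d}{\d\lambda}\E F(0,X_0)=\E\,\sD F(0,X_0)$. We also have $\nabla\sL F=\sL\nabla F+2uHq'\nabla F$. Differentiating \eqref{e.pde} in $x$ gives
\begin{equation}\label{e.drifts}
\sL m=0,\qquad\sL H=-2uHq'H,\qquad\sL(mm^*)=2Hq'H.
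\end{equation}

\step{1} We compute the first derivative.

Let $\phi=\partial_\lambda\Phi+\delta\cdot(H+umm^*)$. By \eqref{e.pde}, $\sL\partial_\lambda\Phi=-\delta'\cdot(H+umm^*)$. Together with \eqref{e.drifts} and the terminal condition, this gives
\begin{equation}\label{e.phi}
\sL\phi=m\cdot\delta m,\qquad\phi(1,x)=\pi_x(k),\qquad\nabla\phi=\sD m.
\end{equation}
By \eqref{e.rep} the first derivative is $-\E\phi(0,X_0)$. By It\^o's formula it equals $\la p,\delta\ra-\E\,\pi_{X_1}(k)$.

\step{2} We compute the second derivative, which is $-\E\,\sD\phi(0,X_0)$.

We have the commutators
\begin{align*}
[\partial_u,\cA_\delta]&=\cA_{\delta'}+2(\delta m)\cdot\nabla+2u(\delta\,\partial_um)\cdot\nabla,\\
[\partial_\lambda,\cA_{q'}]&=\cA_{\delta'}+2u(q'\partial_\lambda m)\cdot\nabla,\\
[\cA_{q'},\cA_\delta]&=2u\left(\delta\cA_{q'}m-q'\cA_\delta m\right)\cdot\nabla+4u\left(q'H\delta-\delta Hq'\right)\cdot\nabla^2.
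\end{align*}
The last term vanishes, since its matrix is antisymmetric. Using $\sL m=0$ and $\sD m=\nabla\phi$, we get $[\sL,\sD]=2(\delta m-uq'\nabla\phi)\cdot\nabla$. Moreover $\sD(m\cdot\delta m)=2\delta m\cdot\nabla\phi+2\tr(\delta H\delta H)$. Hence
\begin{equation*}
\sL\sD\phi=2\tr(\delta H\delta H)+4\delta m\cdot\nabla\phi-2u\nabla\phi\cdot q'\nabla\phi.
\end{equation*}
At $u=1$ we have
\begin{gather*}
\partial_\lambda\phi=\Cov_x(k,k-\sigma\cdot\delta\sigma),\qquad\nabla\phi=\Cov_x(k,\sigma),\\
\nabla^2\phi=\Cov_x(k,(\sigma-m)(\sigma-m)^*),
\end{gather*}
so that $\sD\phi(1,x)=\Var_x(k)$. By It\^o's formula the second derivative has the announced form, with
\begin{equation*}
\mathscr N(\delta,k)=\E\Var_{X_1}(k)+\E\int_0^1\left(2u\nabla\phi\cdot q'\nabla\phi-4\delta m\cdot\nabla\phi\right)(u,X_u)\,\d u.
\end{equation*}

\step{3} We write $\mathscr N$ as a sum of squares.

By \eqref{e.phi}, $\sL\nabla\phi=2H\delta m-2uHq'\nabla\phi$. The process $2Y\cdot\nabla\phi+Y\cdot HY$ starts at $0$, and its drift is therefore
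\begin{equation*}
2u\nabla\phi\cdot q'\nabla\phi-4\delta m\cdot\nabla\phi-2u\big|\sqrt{q'}(\nabla\phi+HY)\big|^2.
\end{equation*}
Its terminal value is $\Var_{X_1}(k+Y_1\cdot\sigma)-\Var_{X_1}(k)$. Thus
\begin{equation*}
\mathscr N(\delta,k)=\E\Var_{X_1}(k+Y_1\cdot\sigma)+2\E\int_0^1u\big|\sqrt{q'}(\nabla\phi+HY)\big|^2\,\d u.\qedhere
\end{equation*}
\end{proof}

\subsection{Estimates at the optimal tilt}\label{ss.estimates}

Keeping a single atom of $e^h\nu$ in \eqref{e.psi} bounds the functional in \eqref{e.psinu} by $\int h\,\d\nu-\max h$ plus a quantity independent of $h$. By \eqref{e.N}, its Hessian in $h$ is negative definite modulo constants. It thus has a unique maximizer modulo constants, which is smooth in $q\in\U$ by the implicit function theorem. From now on $h$ is this maximizer. Proposition~\ref{p.variation} gives
\begin{gather}
\E\,\pi_{X_1}=\nu,\qquad\nabla\psi^\nu(q)=p,\label{e.optimal}\\
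\nabla^2\psi^\nu(q)[\delta,\delta]=\la\delta,\Lambda\delta\ra-\min_k\mathscr N(\delta,k).\label{e.hessian}
\end{gather}
By \eqref{e.N} and the convexity of $\psi^\nu$, the Hessian extends to a self-adjoint operator $A$ on $L^2$ with
\begin{equation}\label{e.sandwich}
0\leq A\leq\Lambda
\end{equation}
in the sense of quadratic forms.

\begin{proposition}\label{p.estimates}
For $q\in\U\cap\Q_R$, the following holds.
\begin{enumerate}
\item The function $h$ has a $C$-Lipschitz extension to $\B$.
\item We have $p'=\Lambda q'\geq2\chi q'\chi$, $\;p(0)\geq2\chi(0)q(0)\chi(0)$ and $\chi'=-up'$. Moreover $\bar m\,\bar m^*\leq p\leq\Sigma+\bar m\,\bar m^*$.
\item We have $C^{-1}\Sigma\leq\chi\leq\Sigma$, and $\la\delta,\Lambda\delta\ra\leq C|\delta|_\nu^2$ for $\delta\in L^2$.
\item For $\delta\in C^1$ and $\Delta(u)=\int_u^1\delta$,
\begin{equation*}
\big|\Sigma^{1/2}\Delta\chi\sqrt{q'}\big|_{L^2}^2\leq C\la\delta,(\Lambda-A)\delta\ra.
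\end{equation*}
\end{enumerate}
\end{proposition}

\begin{proof}
The vector $X_1$ differs from a Gaussian vector of covariance $2q(1)$ by at most $2\tr q(1)$. Hence $\E e^{4|X_1|}\leq C$.

(1) The first identity in \eqref{e.optimal} reads
\begin{equation*}
h(\sigma)=\sigma\cdot q(1)\sigma-\log\E\,e^{\sigma\cdot X_1-\Phi(1,X_1)}.
\end{equation*}
The right side is defined on all of $\B$. Since $\Phi(1,\cdot)$ is $1$-Lipschitz, its gradient is at most $2R+\E[|X_1|e^{2|X_1|}]/\E[e^{-2|X_1|}]\leq C$. As a consequence,
\begin{equation}\label{e.density}
C^{-1}e^{-2|x|}\,\nu\leq\pi_x\leq Ce^{2|x|}\,\nu.
\end{equation}

(2) The formulas for $p'$ and $\chi'$ come from \eqref{e.drifts}, and $\Lambda q'-2\chi q'\chi=2\E[(H_u-\chi)q'(H_u-\chi)]\geq0$. By Gaussian integration by parts, $p(0)-2\chi(0)q(0)\chi(0)$ is the second moment matrix of $m_0-\chi(0)X_0$. Finally, \eqref{e.optimal} gives $\E m_u=\bar m$ and $p(1)+\chi(1)=\Sigma+\bar m\,\bar m^*$.

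(3) Let $\E_u$ be the conditional expectation given $(X_s)_{s\leq u}$. By \eqref{e.drifts},
\begin{align*}
0\leq H_u=\E_u\Big[H_1+\int_u^12sH_sq'H_s\,\d s\Big]&\leq\E_u[H_1+m_1m_1^*]-m_um_u^*\\
&\leq\E_u\,\pi_{X_1}\big((\sigma-\bar m)(\sigma-\bar m)^*\big).
\end{align*}
Taking expectations gives $\chi\leq\Sigma$. By \eqref{e.density} we also have $H_u\leq M_u\Sigma$ with $M_u=C\E_ue^{2|X_1|}$. So $\tr(H_u\delta H_u\delta)\leq M_u^2\tr(\Sigma\delta\Sigma\delta)$, and $\E M_u^2\leq C$. Lastly, \eqref{e.density} yields $\Var_x\geq C^{-1}e^{-2|x|}\Var_\nu$, whence $\chi(u)\geq\chi(1)\geq C^{-1}\Sigma$.

(4) Let $k$ achieve the minimum in \eqref{e.hessian}. Let $a\cdot\sigma$ be the linear part of the orthogonal projection of $k$ on the affine functions in $L^2(\nu)$. By \eqref{e.N} and the lower bound on $\Var_x$,
\begin{equation*}
\E\left[e^{-2|X_1|}|\Sigma^{1/2}(Y_1+a)|^2\right]\leq C\la\delta,(\Lambda-A)\delta\ra.
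\end{equation*}
Since $\d m_u=H_u\sqrt{2q'}\,\d W_u$, we have $Y_1=-2\Delta(0)m_0-2\int_0^1\Delta H_u\sqrt{2q'}\,\d W_u$. The centered Gaussian vector $Z=\int_0^1\Sigma^{1/2}\Delta\chi\sqrt{2q'}\,\d W_u$ therefore satisfies
\begin{equation*}
\E[Z\cdot\Sigma^{1/2}(Y_1+a)]=-2\E|Z|^2,\qquad\E[e^{2|X_1|}|Z|^2]\leq C(\E|Z|^4)^{1/2}\leq C\E|Z|^2.
\end{equation*}
The Cauchy--Schwarz inequality gives $\E|Z|^2\leq C\la\delta,(\Lambda-A)\delta\ra$, which is the claim.
\end{proof}

\subsection{Arbitrary laws and paths}

\begin{proposition}\label{p.general}
For every $\nu\in\mathcal P(\B)$ there is a map $\nabla\psi^\nu:\Q\to\K$, with $\nabla\psi^\nu(q)\geq\bar m\,\bar m^*$, such that for $q,\tilde q\in\Q_R$,
\begin{gather}
0\leq\psi^\nu(\tilde q)-\psi^\nu(q)-\la\nabla\psi^\nu(q),\tilde q-q\ra\leq C|\tilde q-q|_{L^2}^2,\label{e.gradient}\\
|\nabla\psi^\nu(\tilde q)-\nabla\psi^\nu(q)|_{L^2}\leq C|\tilde q-q|_\nu,\label{e.lipschitz}\\
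\tilde q\preceq q\quad\Longrightarrow\quad|q-\tilde q|_\nu^4\leq C\la\nabla\psi^\nu(q),q-\tilde q\ra.\label{e.strict}
\end{gather}
If finitely supported measures $\nu_n$ converge weakly to $\nu$, then $\psi^{\nu_n}\to\psi^\nu$ and $\nabla\psi^{\nu_n}\to\nabla\psi^\nu$ (in $L^2$), uniformly on each $\Q_R$.
\end{proposition}

\begin{proof}
\step{1} We treat finitely supported $\nu$ and $q,\tilde q\in\U$.

By \eqref{e.sandwich} and Proposition~\ref{p.estimates}(3), $|A\delta|_{L^2}^2\leq\|A\|\la\delta,A\delta\ra\leq C|\delta|_\nu^2$. This gives \eqref{e.gradient} and \eqref{e.lipschitz}. For \eqref{e.strict}, let $\delta=q-\tilde q$ and $\Delta(u)=\int_u^1\delta\geq0$, and let $p$ and $\chi$ be associated with $q$. Set
\begin{equation*}
\omega=\la p,\delta\ra=\Delta(0)\cdot p(0)+\int_0^1\Delta\cdot p'.
\end{equation*}
Integrating the derivative of $\tr(\chi\Delta\chi\delta)$, we get
\begin{equation*}
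\int_0^1\tr(\chi\delta\chi\delta)=\tr(\chi\Delta\chi\delta)(0)+\int_0^1\tr(\chi\Delta\chi\delta')-2\int_0^1u\tr(p'\Delta\chi\delta).
\end{equation*}
Since $\delta(0)\leq q(0)$ and $\delta'\leq q'$, Proposition~\ref{p.estimates}(2) bounds the sum of the first two terms by $\omega/2$. The last one is at most $C\int(\Delta\cdot p')^{1/2}(\tr p')^{1/2}\leq C\sqrt\omega$. We conclude using $\omega\leq C$ and $\chi\geq C^{-1}\Sigma$.

\step{2} We extend this to $q,\tilde q\in\Q_R$.

The gradient extends by continuity, and so do \eqref{e.gradient} and \eqref{e.lipschitz}. For \eqref{e.strict}, approximate $q$ and $\tilde q$ by $q_n,\tilde q_n\in\U\cap\Q_{R+1}$. The error on $\int_u^1(q-\tilde q)$ is at most $C\min(\eta_n,1-u)$ for some $\eta_n\to0$. Choose smooth nondecreasing functions $c_n:[0,1]\to[0,C]$, equal to $C$ on $[1-\eta_n,1]$ and tending to $0$ in $L^1$. Then $\tilde q_n\preceq q_n+c_n\id$, and we pass to the limit in Step~1.

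\step{3} We let $\nu_n\to\nu$.

For $q\in\U$, the map $\mu\mapsto\psi(q;\mu)$ is weakly continuous. Indeed, the terminal conditions in \eqref{e.pde} are $1$-Lipschitz and converge pointwise when $\mu$ does. The difference of two solutions solves \eqref{e.linear} with $F=0$, so it is the expectation of its terminal value along a diffusion with bounded drift.

It follows that \eqref{e.psinu} may be restricted to continuous $h$, and then that $\psi^\nu(q)\leq\liminf\psi^{\nu_n}(q)$. By Proposition~\ref{p.estimates}(1), the optimal tilts for $\nu_n$ can be taken in a compact subset of $C(\B)$. Hence $\limsup\psi^{\nu_n}(q)\leq\psi^\nu(q)$. By the Lipschitz property, the convergence is uniform on $\Q_R$.

By \eqref{e.lipschitz} and the Arzel\`a--Ascoli theorem, every subsequence of $(\nabla\psi^{\nu_n})$ has a further subsequence that converges uniformly on each $\Q_R$. The limit satisfies all the stated inequalities. It is determined by \eqref{e.gradient}, because $\Q-\Q$ is dense in $L^2$.
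\end{proof}

\section{A smoothed critical point equation}\label{s.smoothed}

In this section $\nu$ has finite support and $\kappa\in(0,1]$. Let $\rho$ be a smooth even probability density supported in $[-\kappa,\kappa]$. For $p\in L^2$, let $\bar p$ be the extension of $p$ by $0$ on $(-\infty,0)$ and by $\id$ on $[1,+\infty)$. We set
\begin{equation*}
\X_\kappa(p)=\int_{-\kappa}^{1+\kappa}\xi(\rho*\bar p),\qquad\text{so that}\qquad\nabla\X_\kappa(p)=\rho*\nabla\xi(\rho*\bar p)\ \text{ on }[0,1].
\end{equation*}
The map $\nabla\X_\kappa$ is smooth from $L^2$ to $C^2([0,1];S^D)$ and sends $\K$ into $\Q_C$. For $p\in\K$, the function $\bar p$ has variation at most $C$, and so
\begin{equation}\label{e.approx}
\Big|\X_\kappa(p)-\int\xi(p)\Big|+|\nabla\X_\kappa(p)-\nabla\xi(p)|_{L^1}\leq C\kappa.
\end{equation}
For $t\geq0$ and $r\in\U$, we study the system
\begin{equation}\label{e.smoothed}
p=\nabla\psi^\nu(q),\qquad q=r+t\nabla\X_\kappa(p).
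\end{equation}

\subsection{Existence and uniqueness}

Let $(p,q)\in\Q^2$ solve \eqref{e.smoothed}. Then $q\in\U$, and we let $\Lambda$, $A$ and $\chi$ be associated with $q$. The Hessian of $t\X_\kappa$ at $p$ is the self-adjoint operator
\begin{equation*}
\cL\eta=t\,\rho*\left(\nabla^2\xi(\rho*\bar p)[\rho*\eta]\right),
\end{equation*}
where $\eta\in L^2$ is extended by $0$. Call an operator \emph{order-preserving} if it maps $S^D_+$-valued functions to $S^D_+$-valued functions. This is the case for $\Lambda$, and for $\cL$ by \eqref{e.positive}.

The distributional derivative of $\bar p$ is $p'$ plus two atoms, of masses $p(0)\geq0$ and $\id-p(1)\geq0$. Differentiating \eqref{e.smoothed} and using Proposition~\ref{p.estimates}(2), we obtain the key relations
\begin{equation}\label{e.super}
p'=\Lambda q',\qquad r'+\cL p'\leq q'.
\end{equation}

\begin{lemma}\label{l.PF}
Let $M$ be a bounded, self-adjoint and order-preserving operator on $L^2$. If $Mp'\leq\theta q'$ for some $\theta\geq0$, then $\|\Lambda^{1/2}M\Lambda^{1/2}\|\leq\theta$.
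\end{lemma}

\begin{proof}
Let $T=\Lambda^{1/2}M\Lambda^{1/2}$ and $y=\Lambda^{1/2}\delta$ with $\delta$ bounded. There is $c>0$ such that $\pm\delta\leq cq'$. Since $M\Lambda$ is order-preserving and $M\Lambda q'\leq\theta q'$, we get $\pm(M\Lambda)^n\delta\leq c\theta^nq'$. Hence $T^ny=\Lambda^{1/2}(M\Lambda)^n\delta$ has norm $O(\theta^n)$. By the spectral theorem and Jensen's inequality, $|Ty|\leq|T^ny|^{1/n}|y|^{1-1/n}$, so $|Ty|\leq\theta|y|$. Such vectors $y$ are dense in $(\ker\Lambda)^\perp$, and $T$ vanishes on $\ker\Lambda$.
\end{proof}

Since $r'\geq cq'$ for some $c>0$, Lemma~\ref{l.PF} and \eqref{e.super} show that
\begin{equation}\label{e.T}
T=\Lambda^{1/2}\cL\Lambda^{1/2}\qquad\text{satisfies}\qquad\|T\|<1.
\end{equation}
By \eqref{e.sandwich}, we can also write $A=\Lambda^{1/2}\hat A\Lambda^{1/2}$ with $\hat A$ self-adjoint and $0\leq\hat A\leq1$.

\begin{proposition}\label{p.smoothed}
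For every $t\geq0$ and $r\in\U$, the system \eqref{e.smoothed} has exactly one solution $(p_\kappa(t,r),q_\kappa(t,r))$. The map $q_\kappa:\R_+\times\U\to\U$ is of class $C^1$.
\end{proposition}

\begin{proof}
The map $(t,r,q)\mapsto q-r-t\nabla\X_\kappa(\nabla\psi^\nu(q))$ is $C^1$ from $\R\times\U\times\U$ to $C^1([0,1];S^D)$. At a zero with $t\geq0$, its derivative in $q$ is $1-\cL A$, and $\cL A$ is compact. If $\delta=\cL A\delta$, then $y=\Lambda^{1/2}\delta$ satisfies $y=T\hat Ay$. So $y=0$ by \eqref{e.T}, whence $A\delta=0$ and $\delta=0$. Thus $1-\cL A$ is invertible, and the implicit function theorem applies at every solution.

Fix $r$. For $t$ in a compact interval, the solutions $q$ form a compact subset of $\U$, because $q-r$ lies in $\Q$ and is bounded in $C^2$. The number of solutions is therefore finite and locally constant in $t$. It equals $1$ at $t=0$.
\end{proof}

\subsection{A uniform H\"older estimate}

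The gap in \eqref{e.T} may close as $r'\to0$. To obtain a uniform bound, we use the quantitative form of $A\leq\Lambda$ given by Proposition~\ref{p.estimates}(4).

\begin{proposition}\label{p.holder}
Let $t_0,t_1\in[0,R]$, $r_0,r_1\in\U\cap\Q_R$ and $\ell=|t_1-t_0|+|r_1-r_0|_{L^1}$. Then
\begin{equation*}
|p_\kappa(t_1,r_1)-p_\kappa(t_0,r_0)|_{L^2}\leq C\ell^{1/12}.
\end{equation*}
\end{proposition}

\begin{proof}
In Steps 1 to 4 we assume that $r_0',r_1'\geq\varepsilon\,\id$ for some $\varepsilon\in(0,1]$. Interpolate linearly between $(t_0,r_0)$ and $(t_1,r_1)$ with a parameter $\lambda\in[0,1]$. Let $(p,q)$ be the corresponding solution, and denote $\lambda$-derivatives by dots. We have
\begin{equation*}
\dot p=A\dot q,\qquad\dot q=b+\cL\dot p,\qquad\text{where}\quad b=\dot r+\dot t\,\nabla\X_\kappa(p).
\end{equation*}
Set $\cE=\la b,\dot p\ra+|b|_{L^2}^2$. The term $\la b,\dot p\ra$ is the derivative of $\la\dot r,p\ra+\dot t\,\X_\kappa(p)$, and $|b|_{L^2}^2\leq C\ell$. Hence
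\begin{equation}\label{e.action}
\int_0^1\cE\,\d\lambda\leq C\ell.
\end{equation}
Let $y=\Lambda^{1/2}\dot q$, $z=\hat Ay$ and $\beta=\Lambda^{1/2}b$. Then $\dot p=\Lambda^{1/2}z$ and $y=\beta+Tz$. Since $\hat A^2\leq\hat A$, we have $\la y-z,z\ra\geq0$, and therefore
\begin{equation}\label{e.energy}
\la b,\dot p\ra=\la\beta,z\ra\geq|z|^2-\la z,Tz\ra\geq0.
\end{equation}

\step{1} We show that $\la\dot q,(\Lambda-A)\dot q\ra\leq C\cE$.

Let $v=y-z$. Expanding $|z+v-\beta|^2=|Tz|^2\leq|z|^2$ gives $2\la z,v\ra+|v-\beta|^2\leq2\la\beta,z\ra$. As $\la z,v\ra\geq0$, we deduce
\begin{equation*}
\la\dot q,(\Lambda-A)\dot q\ra=\la z,v\ra+|v|^2\leq4\la\beta,z\ra+2|\beta|^2\leq C\cE.
\end{equation*}

\step{2} We show that, for every bounded $Z\in L^2$,
\begin{equation}\label{e.test}
\la Z,\cL\dot p\ra^2\leq C\varepsilon^{-1}\cE\,|Z|_{L^\infty}\big|Z\sqrt{q'}\big|_{L^2}.
\end{equation}

Splitting $Z(u)$ into its positive and negative parts, whose squares are at most $Z(u)^2$, we may assume $Z\geq0$. Let $\Gamma=\cL Z\geq0$, which we may assume to be nonzero. We have $|\Gamma|_{L^\infty}\leq C|Z|_{L^\infty}$, and $\la\Gamma,p'\ra\leq\la Z,q'\ra$ by \eqref{e.super}. Consider the order-preserving operator
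\begin{equation*}
M\eta=\cL\eta+c\la\Gamma,\eta\ra\Gamma,\qquad c=\frac{\varepsilon}{\la Z,q'\ra|\Gamma|_{L^\infty}}.
\end{equation*}
It satisfies $Mp'\leq\cL p'+\varepsilon\,\id\leq q'$. By Lemma~\ref{l.PF}, $\la z,Tz\ra+c\la\Gamma,\dot p\ra^2\leq|z|^2$. By \eqref{e.energy}, it follows that $c\la Z,\cL\dot p\ra^2\leq\cE$. It remains to note that $\la Z,q'\ra\leq|Z\sqrt{q'}|_{L^2}(\tr q(1))^{1/2}$.

\step{3} With $\Delta(u)=\int_u^1\dot q$, we show that
\begin{equation}\label{e.Delta}
\sup_u|\Sigma^{1/2}\Delta(u)\Sigma^{1/2}|\leq C\varepsilon^{-1/3}\cE^{1/2}.
\end{equation}

Let $V=\tr(\chi\Delta\chi\Delta)$ and $\zeta=\max_u\sqrt{V(u)}$. We have $V(1)=0$ and
\begin{equation*}
-V'=2(\chi\Delta\chi)\cdot\dot q+2u\tr(p'\Delta\chi\Delta).
\end{equation*}
Let $\Sigma^+$ be the pseudo-inverse of $\Sigma$. Since $\int p'\leq\Sigma$, the range of $p'(u)$ lies in that of $\Sigma$, and $\int\tr(\Sigma^+p')\leq D$. In particular $p'\leq\tr(\Sigma^+p')\Sigma\leq C\tr(\Sigma^+p')\chi$, so that $\tr(p'\Delta\chi\Delta)\leq C\tr(\Sigma^+p')V$. By Gr\"onwall's lemma,
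\begin{equation*}
\zeta^2\leq C\sup_u|\la Z_u,\dot q\ra|,\qquad\text{where}\quad Z_u=\mathbf 1_{[u,1]}\,\chi\Delta\chi.
\end{equation*}
We have $|Z_u|_{L^\infty}\leq\zeta$. Since $\chi^2\leq\Sigma$, Proposition~\ref{p.estimates}(4) and Step~1 give $|Z_u\sqrt{q'}|_{L^2}\leq C\cE^{1/2}$. Using $\dot q=b+\cL\dot p$ and \eqref{e.test}, we arrive at
\begin{equation*}
\zeta^2\leq C\zeta\,\cE^{1/2}+C\varepsilon^{-1/2}\cE^{3/4}\zeta^{1/2}.
\end{equation*}
Thus $\zeta\leq C\varepsilon^{-1/3}\cE^{1/2}$, and \eqref{e.Delta} follows from $\Sigma\leq C\chi$.

\step{4} We show that
\begin{equation}\label{e.eps}
|p_\kappa(t_1,r_1)-p_\kappa(t_0,r_0)|_{L^2}\leq C\varepsilon^{-1/6}\ell^{1/4}.
\end{equation}

Let $\eta=\Sigma^{1/2}(q_\kappa(t_1,r_1)-q_\kappa(t_0,r_0))\Sigma^{1/2}$. Integrating \eqref{e.Delta} in $\lambda$ and using \eqref{e.action}, we get $|\int_u^1\eta|\leq C\varepsilon^{-1/3}\ell^{1/2}$ for all $u$. By monotonicity of the paths, $|\eta(0)|+\int|\eta'|\leq C$. Hence
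\begin{equation*}
|\eta|_{L^2}^2=\eta(0)\cdot\int_0^1\eta+\int_0^1\eta'(u)\cdot\Big(\int_u^1\eta\Big)\d u\leq C\varepsilon^{-1/3}\ell^{1/2}.
\end{equation*}
Now apply \eqref{e.lipschitz}.

\step{5} Conclusion.

For $r\in\U\cap\Q_R$, let $r^\varepsilon(u)=r(u)+\varepsilon u\,\id$. By \eqref{e.eps}, $|p_\kappa(t,r^\varepsilon)-p_\kappa(t,r^{\varepsilon/2})|_{L^2}\leq C\varepsilon^{1/12}$. Summing over dyadic scales and using the continuity of $p_\kappa$, we obtain $|p_\kappa(t,r^\varepsilon)-p_\kappa(t,r)|_{L^2}\leq C\varepsilon^{1/12}$. For general $r_0$ and $r_1$, the left side of \eqref{e.eps} is thus at most $C\varepsilon^{1/12}+C\varepsilon^{-1/6}\ell^{1/4}$. If $0<\ell\leq1$, take $\varepsilon=\ell$. The other cases are trivial.
\end{proof}

\section{Uniqueness of the optimizer}\label{s.unique}

For $\nu\in\mathcal P(\B)$ and $p\in\Q$, let $\psi^{\nu*}(p)=\sup_{q\in\Q}\{\la p,q\ra-\psi^\nu(q)\}$. This function is convex and lower semicontinuous. It is infinite outside $\K$: we have $\psi^\nu(q)\leq\int\tr q$, and we can test with large multiples of $xx^*\mathbf 1_{[u,1)}$. By \eqref{e.gradient},
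\begin{equation}\label{e.fenchel}
\psi^{\nu*}(\nabla\psi^\nu(q))=\la\nabla\psi^\nu(q),q\ra-\psi^\nu(q).
\end{equation}
We set $\X_0(p)=\int\xi(p)$ and, for $\kappa\in[0,1]$,
\begin{equation*}
\mathcal H_\kappa(p)=\la p,r\ra+t\X_\kappa(p)-\psi^{\nu*}(p).
\end{equation*}
The supremum in \eqref{e.hopf} is that of $\mathcal H_0$. By \eqref{e.fenchel}, $\mathcal H_0(p)=\J^\nu_{t,r}(p,q)$ whenever $p=\nabla\psi^\nu(q)$.

\begin{lemma}\label{l.maximizer}
The functional $\mathcal H_0$ has a maximizer of the form $\nabla\psi^\nu(q)$ with $q\in\Q$. If $\kappa>0$, $r\in\U$ and $\nu$ has finite support, then $p_\kappa(t,r)$ maximizes $\mathcal H_\kappa$.
\end{lemma}

\begin{proof}
By compactness, $\mathcal H_\kappa$ has a maximizer $p\in\K$. Let $q=r+t\nabla\X_\kappa(p)$ and $\hat p=\nabla\psi^\nu(q)$. Perturbing $p$ toward $\hat p$ and using the convexity of $\psi^{\nu*}$, we get $\la\hat p-p,q\ra\leq\psi^{\nu*}(\hat p)-\psi^{\nu*}(p)$. By \eqref{e.fenchel}, this says that $q$ maximizes $\la p,\cdot\ra-\psi^\nu$ on the cone $\Q$. The first order conditions are $p\preceq\hat p$ and $\la\hat p-p,q\ra=0$, and so $\psi^{\nu*}(\hat p)=\psi^{\nu*}(p)$.

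If $\kappa=0$, Lemma~\ref{l.order} gives $\mathcal H_0(\hat p)\geq\mathcal H_0(p)$. If $\kappa>0$ and $r\in\U$, then $q\in\U$ can be perturbed in every $C^1$ direction. Hence $p=\hat p$, and $(p,q)$ solves \eqref{e.smoothed}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.unique}]
\step{1} We construct a family of optimizers satisfying \eqref{e.holder}.

Take finitely supported measures $\nu_n\to\nu$, and let $(p_n,q_n)(t,r)$ solve \eqref{e.smoothed} for $\nu_n$ and $\kappa=1/n$. Let $\J_n$ be $\J^{\nu_n}_{t,r}$ with $\X_{1/n}$ in place of $\X_0$. By Lemma~\ref{l.maximizer},
\begin{equation}\label{e.compare}
\J_n(p_n,q_n)\geq\J_n(\nabla\psi^{\nu_n}(\tilde q),\tilde q)\qquad\text{for every }\tilde q\in\Q.
\end{equation}
By Proposition~\ref{p.holder}, $p_n$ extends by continuity to $r\in\Q$, and \eqref{e.smoothed} and \eqref{e.compare} remain true. By the Arzel\`a--Ascoli theorem, a subsequence converges uniformly on each $[0,R]\times\Q_R$ to a map $p_*$ that satisfies \eqref{e.holder}. Set $q_*=r+t\nabla\xi(p_*)$.

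Proposition~\ref{p.general} and \eqref{e.approx} let us pass to the limit. We find that $(p_*,q_*)$ is a critical point and that $\mathcal H_0(p_*)\geq\mathcal H_0(\nabla\psi^\nu(\tilde q))$ for all $\tilde q\in\Q$. By Lemma~\ref{l.maximizer}, $(p_*,q_*)$ is an optimizer.

\step{2} Let $t>0$ and let $p$ be any maximizer of $\mathcal H_0$. We show that
\begin{equation}\label{e.greatest}
p\preceq p_*(t,r)\qquad\text{and}\qquad\int\xi(p)=\int\xi(p_*(t,r)).
\end{equation}

Let $\tilde p=p_*(\tilde t,\tilde r)$. Adding the inequalities that express the maximality of $p$ at $(t,r)$ and of $\tilde p$ at $(\tilde t,\tilde r)$ gives
\begin{equation*}
\la\tilde p-p,\tilde r-r\ra+(\tilde t-t)\Big(\int\xi(\tilde p)-\int\xi(p)\Big)\geq0.
\end{equation*}
Take $(\tilde t,\tilde r)=(t,r+s\delta)$ with $\delta\in\Q$, divide by $s$ and let $s\downarrow0$. By continuity of $p_*$, we get $p\preceq p_*(t,r)$. The choice $(t-s,r)$ gives $\int\xi(p_*(t,r))\leq\int\xi(p)$ in the same way. The reverse inequality follows from Lemma~\ref{l.order}.

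\step{3} Conclusion.

Let $p$ maximize $\mathcal H_0$ and set $q=r+t\nabla\xi(p)$. If $t=0$, then $q=q_*$. If $t>0$, then \eqref{e.greatest} and Lemma~\ref{l.order} give
\begin{equation}\label{e.equalities}
q\preceq q_*,\qquad\la p_*,q_*-q\ra=0,\qquad\la p_*-p,q\ra=0.
\end{equation}
Since $p_*=\nabla\psi^\nu(q_*)$, \eqref{e.strict} yields $|q_*-q|_\nu=0$. By \eqref{e.lipschitz}, $\nabla\psi^\nu(q)=p_*$. If $\nu$ is not supported in an affine hyperplane, then $\Sigma$ is invertible and $q=q_*$. This proves~(2).

Finally, if $(p,q)$ is an optimizer, then $p$ maximizes $\mathcal H_0$. So $p=\nabla\psi^\nu(q)=p_*$, and then $q=q_*$.
\end{proof}

\begin{remark}
The increment $f^\nu(\tilde t,\tilde r)-f^\nu(t,r)$ lies between the values of $\la p,\tilde r-r\ra+(\tilde t-t)\int\xi(p)$ at $p=p^\nu(t,r)$ and at $p=p^\nu(\tilde t,\tilde r)$. By \eqref{e.holder}, $f^\nu$ is therefore Gateaux differentiable on all of $\R_+\times\Q$, with $\nabla f^\nu=p^\nu$ and $\partial_tf^\nu=\int\xi(\nabla f^\nu)$. In this sense no first order phase transition occurs at fixed $\nu$.
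\end{remark}

\section{Invariant models}\label{s.invariant}

Throughout this section $\xi$ is invariant. By Carath\'eodory's theorem, the averaging map is a finite convex combination $a^G=\sum_{j=1}^n\lambda_jg_jag_j^*$ with $g_j\in G$. For $\sigma\in\R^{D\times N}$, let $\hat\sigma\in\R^{D\times nN}$ be made of the blocks $\sqrt{n\lambda_j}\,g_j\sigma$. The process $n^{-1/2}H_{nN}(\hat\sigma)$ shows that $\xi_G$ is a covariance function. Since $gw^q$ has the law of $w^{gqg^*}$, we also have
\begin{equation}\label{e.equivariance}
\psi(gqg^*;g_\#\mu)=\psi(q;\mu),\qquad\gamma(gqg^*;g_\#\mu)=g_\#\gamma(q;\mu),
\end{equation}
where $g_\#\mu$ is the image of $\mu$ under $g$. We set $\nu^G=\int g_\#\nu\,\d g$.

\subsection{Invariant single-spin laws}

\begin{proposition}\label{p.reduced}
If $\nu$ is invariant, then $p^\nu(t,0)$ and $q^\nu(t,0)$ belong to $\Q^G$, and \eqref{e.reduced} holds.
\end{proposition}

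\begin{proof}
By \eqref{e.equivariance}, $\psi^\nu$ is invariant. Conjugation by $g\in G$ thus maps optimizers of $\J^\nu_{t,0}$ to optimizers, and the first claim follows from Theorem~\ref{t.unique}. The supremum in \eqref{e.hopf} may then be restricted to $\Q^G$. For $p\in\Q^G$, we have $\la p,q^G\ra=\la p,q\ra$, and $\psi^\nu(q^G)\leq\psi^\nu(q)$ by convexity. So the infimum may be restricted to $\Q^G$ as well.
\end{proof}

\begin{proposition}\label{p.symmetrize}
Assume that $P_1$ is invariant and that \eqref{e.M} holds. If $\Ent(\nu|P_1)<+\infty$ and $\nu\neq\nu^G$, then $\F_t(\nu^G)<\F_t(\nu)$ for every $t\geq0$.
\end{proposition}

\begin{proof}
\step{1} We show that $f^\nu(t,0)\geq\sup_{p\in\Q^G}\inf_{q\in\Q^G}\J^\nu_{t,0}(p,q)$.

Let $p_0\in\Q^G$ be such that $I=\inf_{q\in\Q^G}\{\psi^\nu(q)-\la p_0,q\ra\}$ is finite. By \eqref{e.fenchel},
\begin{equation*}
I=\inf_{q\in\Q^G}\max_{p\in\K}\left\{\la p-p_0,q\ra-\psi^{\nu*}(p)\right\}.
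\end{equation*}
The expression is affine in $q$, and it is concave and upper semicontinuous in $p$ on the compact convex set $\K$. By the minimax theorem, there is $p\in\K$ for which it is at least $I$ for all $q\in\Q^G$. Since $\Q^G$ is a cone, $-\psi^{\nu*}(p)\geq I$ and $\la p-p_0,q\ra\geq0$ on $\Q^G$. The latter means that $p_0\preceq p^G$. By \eqref{e.M} and Lemma~\ref{l.order}, $\int\xi(p)\geq\int\xi(p^G)\geq\int\xi(p_0)$. Hence $f^\nu(t,0)\geq I+t\int\xi(p_0)$.

\step{2} We show that there is $c>0$ such that, for every $q\in\Q^G$,
\begin{equation*}
\Ent(\nu|\nu^G)+\psi^\nu(q)\geq\psi^{\nu^G}(q)+c.
\end{equation*}

Choose a continuous $k_0$ with $\int k_0\,\d\nu>\int k_0\,\d\nu^G$. Let $k$ be a positive multiple of $k_0-\int k_0\circ g\,\d g$, small enough that $c=\int k\,\d\nu-\frac12|k|_\infty^2>0$. The integral of $k$ against any invariant measure is zero. If $h$ is bounded and invariant, then $\gamma(q;e^h\nu^G)$ is invariant by \eqref{e.equivariance}. So \eqref{e.entropy} and \eqref{e.tilt} give
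\begin{align*}
\Ent(\nu|\nu^G)+\psi^\nu(q)&\geq\psi(q;e^{h+k}\nu^G)+\int(h+k)\,\d\nu\\
&\geq\psi(q;e^h\nu^G)+\int h\,\d\nu^G+c.
\end{align*}
By concavity in $h$ and \eqref{e.equivariance}, the supremum defining $\psi^{\nu^G}(q)$ may be restricted to invariant $h$. This proves the claim.

\step{3} Conclusion.

The density of $\nu^G$ with respect to $P_1$ is invariant, so $\Ent(\nu|P_1)=\Ent(\nu|\nu^G)+\Ent(\nu^G|P_1)$. Steps 1 and 2, together with \eqref{e.reduced} for $\nu^G$, give $\F_t(\nu)\geq\F_t(\nu^G)+c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.invariant}]
In view of Proposition~\ref{p.reduced}, only \eqref{e.balanced} remains. The covariance function $\xi_G$ is invariant and satisfies \eqref{e.M}. By Proposition~\ref{p.symmetrize}, the minimum in Theorem~\ref{t.hopf} for $\xi_G$ and $r=0$ is achieved at an invariant law. For invariant $\nu$, the formula \eqref{e.reduced} shows that $f^\nu(t,0)$ is the same for $\xi$ and for $\xi_G$.
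\end{proof}

\subsection{Absence of symmetry breaking}

\begin{proof}[Proof of Theorem~\ref{t.sufficient}]
Part (1) follows from Proposition~\ref{p.symmetrize} and \eqref{e.balanced}. For part (2), let $\mathscr P(q)$ be the functional in \eqref{e.parisi}, and let $f=\lim_N\bar F_N(t)$.

\step{1} We find $q_0\in\Q^G$ such that $\mathscr P(q_0)=f$.

The function $\xi_G$ is convex on $S^D_+$. By part (1) and \cite[Proposition~8.1]{CM}, in the form stated in \cite[Theorem~1.1]{CI},
\begin{equation*}
f=\sup_{p\in\Q,\ |p|_{L^\infty}\leq1}\left\{\psi(t\nabla\xi_G(p))-t\int\left(p\cdot\nabla\xi_G(p)-\xi_G(p)\right)\right\}.
\end{equation*}
By compactness there is a maximizer $p$. The path $q_0=t\nabla\xi_G(p)$ is invariant, and by convexity the integrand equals $\xi_G^*(q_0/t)$. For invariant $b$, condition \eqref{e.M} gives
\begin{equation*}
\xi^*(b)\leq\xi_G^*(b)=\sup_{a\in S^D_+}\{a^G\cdot b-\xi(a^G)\}\leq\xi^*(b).
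\end{equation*}
Hence $\mathscr P(q_0)=f$.

\step{2} We prove \eqref{e.parisi} and the uniqueness of the minimizer of $\F_t$.

Let $\nu$ minimize $\F_t$, let $q\in\Q$ and set $p=\nabla\psi^\nu(q)$. By \eqref{e.entropy} and the definition of $\xi^*$,
\begin{equation}\label{e.chain}
\begin{split}
\mathscr P(q)&\leq\Ent(\nu|P_1)+\psi^\nu(q)-t\int\xi^*(q/t)\\
&\leq\Ent(\nu|P_1)+\J^\nu_{t,0}(p,q)\leq f.
\end{split}
\end{equation}
With Step 1, this proves \eqref{e.parisi}. At $q_0$ we have $\psi(q_0)=\Ent(\nu|P_1)+\psi^\nu(q_0)$. Then \eqref{e.entropy} and \eqref{e.tilt} give $\int k\,\d\nu-\int k\,\d\gamma(q_0;P_1)\leq\frac12|k|_\infty^2$ for every bounded $k$. Therefore $\nu=\gamma(q_0;P_1)$. In particular $\nu$ is unique and equivalent to $P_1$.

\step{3} Assuming that the support of $P_1$ spans $\R^D$, we show that every maximizer $q$ of $\mathscr P$ equals $q_*=q^\nu(t,0)$.

Write $p_*=p^\nu(t,0)$, $p=\nabla\psi^\nu(q)$ and $\tilde q=t\nabla\xi(p)$. Equality holds throughout \eqref{e.chain}. The second equality says that $p(u)$ maximizes $a\mapsto a\cdot q(u)-t\xi(a)$ on $S^D_+$ for almost every $u$. Hence $q\leq\tilde q$ and $\la p,\tilde q-q\ra=0$. The third says that $p$ maximizes $\mathcal H_0$. So $p\preceq p_*$, and \eqref{e.equalities} holds with $\tilde q$ in place of $q$. It follows that $q\preceq q_*$ and
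\begin{equation*}
\la p_*,q_*-q\ra=\la p_*-p,\tilde q-q\ra=-\la p_*-p,q\ra\leq0.
\end{equation*}
By \eqref{e.strict}, $|q_*-q|_\nu=0$. By \eqref{e.lipschitz}, $p=p_*$, and so $\tilde q=q_*$.

For almost every $u$, the matrix $(q_*-q)(u)$ is thus positive semi-definite and orthogonal to both $\Sigma$ and $p_*(u)\geq\bar m\,\bar m^*$. It is then orthogonal to $\int\sigma\sigma^*\,\d\nu$, which is positive definite. Hence $q=q_*$.
\end{proof}

\subsection{Symmetry breaking}

We compare one asymmetric configuration with a first moment bound for the symmetrized model. A comparison of this kind was used in \cite{Mourrat} for the Potts model without correction. Step~1 is a variant of the rank-one decomposition of \cite{SZ}.

\begin{proof}[Proof of Theorem~\ref{t.necessary}]
Let $a\in S^D_+$ satisfy $\xi(a)<\xi(a^G)$. In particular $a\neq0$.

\step{1} We write $a$ as a finite convex combination of matrices $xx^*$ with $(xx^*)^G=a^G$.

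Let $\Pi_2$ be the orthogonal projection on $\R(1,\dots,1)$ and $\Pi_1=\id-\Pi_2$. These two matrices span the invariant matrices, so
\begin{equation*}
b^G=\frac{b\cdot\Pi_1}{D-1}\,\Pi_1+(b\cdot\Pi_2)\,\Pi_2\qquad\text{for }b\in S^D.
\end{equation*}
Let $M=(a\cdot\Pi_2)\Pi_1-(a\cdot\Pi_1)\Pi_2$, and let $(v_i)$ be an orthonormal eigenbasis of $a^{1/2}Ma^{1/2}$. With independent uniform signs $s_i$, set $y=a^{1/2}\sum_is_iv_i$. Then $\E[yy^*]=a$, and $y\cdot My=a\cdot M=0$ for every choice of signs. The last identity means that $(yy^*)^G=(|y|^2/\tr a)\,a^G$. It suffices to take the vectors $x=\sqrt{\tr a}\,y/|y|$ for $y\neq0$, with weights $2^{-D}|y|^2/\tr a$.

\step{2} We compare the two free energies.

Let $P_1$ be uniform on the union of the orbits of these vectors, and let $n$ be the size of this set. By Step~1, there are configurations $\sigma$, of mass $n^{-N}$, with $\sigma\sigma^*/N\to a$. Keeping only such a configuration in \eqref{e.fe}, we get
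\begin{equation}\label{e.upper}
\lim_{N\to+\infty}\bar F_N(t)\leq t\xi(a)+\log n.
\end{equation}
On the other hand, every configuration satisfies $\xi_G(\sigma\sigma^*/N)=\xi(a^G)$. The expected maximum of $n^N$ centered Gaussian variables of variance $N\xi(a^G)$ is at most $N\sqrt{2\xi(a^G)\log n}$. Hence
\begin{equation}\label{e.lower}
\bar F^G_N(t)\geq t\xi(a^G)-2\sqrt{t\xi(a^G)\log n}.
\end{equation}
For large $t$, this exceeds the right side of \eqref{e.upper}. The last claim of the theorem then follows from \eqref{e.balanced}.
\end{proof}

\begin{remark}\label{r.bipartite}
Take $D=2$, $\xi(a)=a_{11}a_{22}$, and $P_1$ uniform on the canonical basis $\{e_1,e_2\}$. With $a=e_1e_1^*$, the bounds \eqref{e.upper} and \eqref{e.lower} give, for $t\geq17$,
\begin{equation*}
\lim_{N\to+\infty}\bar F_N(t)\leq\log2<\frac t4-\sqrt{t\log2}\leq\lim_{N\to+\infty}\bar F^G_N(t).
\end{equation*}
Here $\xi_G(a)=(\tr a)^2/4$. By \cite[Theorem~1.3]{Issa}, the last limit is the supremum of $\psi(\lambda\,\mathrm{id}_2)-t^{-1}\int\lambda^2$ over scalar paths $\lambda$. This is exactly the upper bound that \cite[Theorem~1.4]{Issa} gives for $\xi$. That bound is therefore strict for this model, and the conclusion of \cite[Theorem~1.5]{Issa} is false without its additional hypothesis.
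\end{remark}

\end{document}
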